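# Minimax Risk for Polynomial Estimates

Claude

*Autonomous unpublished manuscript*

Suppose the mean of a standard Gaussian shift lies in a compact convex subset of $l_2$, and loss is squared error. We show that estimates which are polynomials of degree $k$ in the data improve on the minimax affine risk by a factor of at most $Ck^2$. If the set is centrally symmetric, the factor is at most $Ck$. The constant $C$ is absolute, and both orders are attained. Thus the Kolmogorov $n$-widths measure the difficulty of polynomial estimation on every such set, to within a power of the degree.

For bodies in $\mathbf R^d$ defined by one even, convex, additive constraint, the risk at each degree is found to within a factor $C(\log 2d)^3$. It is the difficulty of the hardest rectangle in the quadratic hull of a clipped body. For $l_p$-bodies with $1\le p<2$ and polynomial weights, the risk is found to within constants. There the minimax rate requires a degree which grows as an explicit power of the inverse noise level.

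The main tool is an averaged form of the inequalities of Markov and Bernstein, in which convexity replaces their constants by their square roots.

**Key Words and Phrases:** Polynomial estimates, minimax linear risk, Markov and Bernstein inequalities, Kolmogorov $n$-widths, quadratic hull, hardest rectangular subproblems.

## 1. Introduction

Donoho, Liu and MacGibbon (1988), hereafter DLM, compared linear and nonlinear estimates of a Gaussian mean known to lie in a set $\Theta$. For compact, orthosymmetric, quadratically convex sets they proved that nonlinearity gains at most a factor 1.25. They asked whether some constant serves for all convex sets, and showed by means of $l_p$-bodies with $p<2$ that none does. On those bodies the linear risk follows the Kolmogorov widths, while thresholding converges at a faster rate.

This raises the question of *how nonlinear* an estimate must be in order to escape the Kolmogorov widths. The natural scale is the degree. Write $R_k^*$ for the minimax risk among polynomials of degree at most $k$ in the observations. We prove that

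$$R_1^*\le Ck^2R_k^*$$

for every compact convex $\Theta$ and every noise level. If $\Theta$ is also centrally symmetric, then $R_1^*\le CkR_k^*$. Neither power of $k$ can be lowered. So the constant sought by DLM exists at each fixed degree, without orthosymmetry or quadratic convexity, and we find its order of growth.

Later work on their question has mostly enlarged the class of sets on which linear estimates are nearly minimax. Javanmard and Zhang (2012) treat polytopes with few facets, Juditsky and Nemirovski (2018) intersections of ellipsoids, and Neykov (2025) bodies of type 2, in each case with logarithmic factors. Our bounds also cover the sets on which linear estimates fail, such as the bounded variation and convex Besov classes of Donoho and Johnstone (1998). On these sets, polynomials of slowly growing degree fail with them. We know of no earlier comparison of this kind which holds uniformly in $\Theta$.

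For additive constraints we can follow the risk through all degrees. Up to logarithms, raising the degree to $k$ clips $\Theta$ at the fraction $1/k$ of its extent in each coordinate, until the noise level is reached. On the body $\sum i^{pq}|\theta_i|^p\le1$, $1\le p<2$, the minimax rate is attained exactly when the degree is at least of order $\sigma^{-1/(pq+1)}$.

There is also a consequence for the study of computational limits. Lower bounds for polynomials of low degree are used as evidence that no fast algorithm does better (Schramm and Wein, 2022), and are sometimes stated in minimax form (Luo and Gao, 2024). A worst-case bound over a convex class is not by itself such evidence. On the bodies just mentioned, polynomials of degree $\sigma^{-o(1)}$ miss by a power of $\sigma$ the rate attained by coordinatewise thresholding. This does not affect Bayesian bounds for priors of known signal strength.

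The classical inequalities for derivatives of polynomials give the factors $k^4$ and $k^2$ rather easily; see section 11. The square roots come from linearizing the estimate at a *random* point of $\Theta$, built from many small independent pieces. Section 11 also treats other losses, and Poisson, Bernoulli and multinomial data.

## 2. The Problem

We observe

$$y_i=\theta_i+\varepsilon_i,\qquad i=1,2,\dots, \tag{2.1}$$

with $\varepsilon_i$ independent $N(0,\sigma^2)$ and $\theta$ in a compact set $\Theta\subset l_2$. A *polynomial estimate of degree $k$* is a polynomial of total degree at most $k$ in finitely many of the $y_i$, with coefficients in $l_2$. The number of variables and the size of the coefficients are unrestricted. For $k\ge1$ put

$$R_k^*(\Theta)=\inf_{\deg\hat\theta\le k}\ \sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2 .$$

Thus $R_1^*$ is the minimax affine risk. The minimax risk among all estimates is $R_N^*$. The letters $c,C$ denote positive constants, absolute unless we say otherwise. We make no attempt to optimize them.

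Given a polynomial estimate, we write $f(\theta)=E_\theta\hat\theta$ for its mean and $b(\theta)=f(\theta)-\theta$ for its bias. Both are polynomial maps of degree at most $k$, that is, sums of bounded multilinear maps of order at most $k$ evaluated on the diagonal. Put

$$B=\sup_\Theta\|b(\theta)\|,\qquad V=\sup_\Theta E_\theta\|\hat\theta-f(\theta)\|^2 .$$

The worst-case risk is at least $\max(B^2,V)$.

We use three standard facts. The first is the information inequality. Integration by parts gives $\partial_if(x)=\sigma^{-2}E_x(\varepsilon_i\hat\theta)$, and so by Bessel's inequality

$$\sigma^2\|f'(x)\|_{HS}^2\le V,\qquad x\in\Theta. \tag{2.2}$$

Here $f'(x)$ is the derivative, and $HS$ denotes the Hilbert–Schmidt norm.

Second, let $\pi$ be a prior whose covariance has eigenvalues $s_i$. The least Bayes risk among affine estimates is $r(\pi)=\sum s_i\sigma^2/(s_i+\sigma^2)$. The Bayes risk is convex in the estimate, and is affine and continuous on the compact convex set of priors on $\Theta$. The minimax theorem of Fan (1953) therefore gives

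$$R_1^*(\Theta)=\max_\pi r(\pi). \tag{2.3}$$

If $\Theta=-\Theta$, the maximum is attained at a symmetric prior, since $r$ is concave and invariant under reflection.

Third, replacing $Ay+a$ by $Ay+\lambda a$, and $\theta$ by $\lambda\theta$, multiplies the bias by $\lambda$ and leaves the variance alone. Hence

$$R_1^*(\Theta)\le\lambda^2R_1^*(\Theta/\lambda),\qquad\lambda\ge1. \tag{2.4}$$

From DLM (Theorem 8) we take the bound for rectangular subproblems: if $\Theta$ contains the hyperrectangle $\{|\theta_i|\le\tau_i\}$, then

$$R_N^*(\Theta)\ge c\sum\min(\tau_i^2,\sigma^2). \tag{2.5}$$

## 3. The 1-dimensional Problem

The following facts may be found in Borwein and Erdélyi (1995). If a real polynomial $P$ of degree at most $n$ is bounded by 1 on $[-1,1]$, then

$$|P'(0)|\le n,\qquad \max_{[-1,1]}|P'|\le n^2,\qquad |P(z)|\le e^{n|z|}\quad(z\in\mathbf C). \tag{3.1}$$

The first is Bernstein's inequality and the second is Markov's. The third follows from Bernstein's bound $|P(z)|\le(|z|+\sqrt{1+|z|^2})^n$.

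We also need the interpolation formula of M. Riesz (1914). If $t$ is a trigonometric polynomial of degree at most $n$, then $t'(0)$ is a linear combination of the values $t((2j-1)\pi/2n)$, $1\le j\le2n$, with coefficients whose absolute values sum to $n$.

For $m\ge1$ define the Fejér polynomial $S_m$ by

$$S_m(\sin\phi)=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^2=1-\frac2{m^2}\sum_{i,j=1}^m\sin^2((i-j)\phi).$$

It is even, has degree $2m-2$, and satisfies $S_m(0)=1$. The two expressions show that for $|x|\le1$,

$$0\le S_m(x)\le\min(1,(mx)^{-2}),\qquad 1-S_m(x)\le m^2x^2/3. \tag{3.2}$$

Given $k$, we fix the nodes

$$x_j=\sin\frac{(2j-1)\pi}{8k},\qquad 1\le j\le2k,$$

which satisfy $j/(4k)\le x_j\le\min(1,j/k)$. The slope of a polynomial at the origin is controlled mainly by the first few of them.

**Lemma 1.** *If $P$ is an odd polynomial of degree at most $2k$, then*

$$|P'(0)|\le64k\max_j\,j^{-2}|P(x_j)|.$$

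**Proof.** Apply the formula of Riesz, with $n=4k$, to $t(\phi)=(PS_k)(\sin\phi)$. We have $t'(0)=P'(0)$. The sines of the interpolation points are the numbers $\pm x_j$, and $S_k(x_j)\le16/j^2$ by (3.2). □

In the other direction, a polynomial of degree $k$ on $[-M,M]$ can imitate thresholding at a level near $M/k+\sigma$.

**Lemma 2.** *Let $y\sim N(\theta,\sigma^2)$. For $M>0$ and integers $k,r\ge1$ there is a polynomial $\delta$ of degree at most $k$ such that, for $|\theta|\le M$,*

$$E(\delta(y)-\theta)^2\le C\min\{\theta^2,\ r^3(M^2/k^2+\sigma^2)\}+C\sigma^24^{-r}.$$

*If $k<2r$ one may take $\delta=0$.*

The construction is in the appendix.

## 4. Convex Sets

**Theorem 3.** *Let $\Theta\subset l_2$ be compact and convex. For all $k\ge1$ and $\sigma>0$,*

$$R_k^*(\Theta)\ \ge\ c\,R_1^*(\Theta/k)\ \ge\ c\,k^{-2}R_1^*(\Theta). \tag{4.1}$$

Markov's inequality bounds the derivative of the bias, along chords of $\Theta$, by $2k^2B$. The theorem rests on the fact that a suitable average of derivatives is of size only $kB$.

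**Lemma 4.** *Let $\Theta\subset l_2$ be compact and convex. Let $b$ be a polynomial map of degree at most $k$ into a Hilbert space, with $\|b\|\le B$ on $\Theta$. Let $\theta$ have any distribution on $\Theta$, with mean $\bar\theta$, and put $\xi=\theta-\bar\theta$. There is a random point $X$ of $\frac12\bar\theta+\frac12\Theta$ such that the operator $D=E\,b'(X)$ satisfies*

$$E\|D\xi\|^2\le Ck^2B^2 .$$

**Proof.** For $1\le j\le2k$ put

$$w_j=x_j^2/2,\qquad n_j=\lfloor k^2/(2j^4)\rfloor .$$

Then $w_j\le1/2$, and $\sum n_jw_j\le\frac14\sum j^{-2}\le1/2$. Let $\xi_{ji}$ be independent copies of $\xi$, independent of $\xi$ itself, and set

$$X=\bar\theta+\sum_jw_j\sum_{i=1}^{n_j}\xi_{ji}.$$

By convexity $X\in\frac12\bar\theta+\frac12\Theta$, and $X+w\xi\in\Theta$ for $0\le w\le1/2$. Put $\beta^2=E\|D\xi\|^2$ and

$$h(w)=E\langle b(X+w\xi),D\xi\rangle .$$

This is a real polynomial of degree at most $k$. Since $\xi$ is centered and independent of $X$,

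$$h(0)=0,\qquad h'(0)=\beta^2 .$$

Now fix $j$ and write $\xi_{j0}=\xi$. The point $Y=X+w_j\xi$ is a symmetric function of the $n_j+1$ exchangeable vectors $\xi_{j0},\dots,\xi_{jn_j}$. Therefore

$$h(w_j)=\frac1{n_j+1}E\Big\langle b(Y),\sum_{i=0}^{n_j}D\xi_{ji}\Big\rangle .$$

The terms of the sum are independent and centered, and $\|b(Y)\|\le B$. By the Cauchy–Schwarz inequality,

$$|h(w_j)|\le\frac{B\beta}{\sqrt{n_j+1}}\le\frac{\sqrt2\,j^2}{k}B\beta. \tag{4.2}$$

The function $P(x)=h(x^2/2)/x$ is an odd polynomial of degree less than $2k$, with $P'(0)=\beta^2/2$. By (4.2) and $x_j\ge j/(4k)$ we have $|P(x_j)|\le4\sqrt2\,jB\beta$. Lemma 1 gives $\beta^2/2\le256\sqrt2\,kB\beta$, which is the assertion. □

**Proof of Theorem 3.** Take an estimate of degree $k$ and a prior on $\Theta$, and apply Lemma 4 to the bias. The finite-rank operator $A=E f'(X)=I+D$ satisfies $\sigma^2\|A\|_{HS}^2\le V$, by (2.2) and Jensen's inequality.

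Suppose now that the unknown mean is $\theta/k$, with $\theta$ drawn from the prior. The affine estimate $\bar\theta/k+A(y-\bar\theta/k)$ has Bayes risk

$$k^{-2}E\|D\xi\|^2+\sigma^2\|A\|_{HS}^2\le CB^2+V. \tag{4.3}$$

Every prior on $\Theta/k$ arises in this way, so $R_1^*(\Theta/k)\le CB^2+V$ by (2.3). Taking the infimum over estimates gives the first inequality in (4.1). The second is (2.4). □

**Remarks.**

1. The first inequality in (4.1) is the more informative. In effect, degree $k$ may divide the bias of an affine estimate by $k$, but gains only a constant in variance.

2. Sums of independent draws from a convex set are familiar from Maurey's empirical method. Here their weights are placed at the interpolation nodes, so that one point $X$ serves for all the nodes at once.

## 5. Symmetric Sets

Let $\Theta=-\Theta$ be compact and convex, and let $\|\cdot\|_\Theta$ be the norm on its span with unit ball $\Theta$. For $1\le p\le2$ and $T\ge1$, say that $\Theta$ has *type $p$ with constant $T$* if

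$$E\Big\|\sum\pm w_i\theta^{(i)}\Big\|_\Theta\le T\Big(\sum|w_i|^p\Big)^{1/p}$$

for all finite families of scalars $w_i$ and points $\theta^{(i)}\in\Theta$. The signs are independent and fair.

By the triangle inequality, every such set has type 1 with constant 1. A weighted $l_p$-body has type $p$ with constant 1. To see this, apply $E|\sum\pm a_i|^p\le(\sum a_i^2)^{p/2}\le\sum|a_i|^p$ in each coordinate.

**Theorem 5.** *Let $\Theta\subset l_2$ be compact, convex and centrally symmetric. Then*

$$R_k^*(\Theta)\ \ge\ c\,R_1^*(\Theta/\sqrt k)\ \ge\ c\,k^{-1}R_1^*(\Theta).$$

*More generally, if $\Theta$ has type $p$ with constant $T$, then*

$$R_k^*(\Theta)\ge c\,R_1^*(\Theta/\lambda),\qquad\lambda^2=T^pk^{2-p}. \tag{5.1}$$

**Proof.** It is enough to prove (5.1). Take an estimate of degree $k$, and let $\xi$ have a symmetric distribution on $\Theta$. This time put

$$w_j=x_j/2,\qquad\kappa=(k/4T)^p,\qquad n_j=\lfloor\kappa/j^4\rfloor,\qquad X=\sum_jw_j\sum_{i=1}^{n_j}\xi_{ji}.$$

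Then

$$\sum n_jw_j^p\le(8T)^{-p}\sum j^{p-4}\le(4T)^{-p}, \tag{5.2}$$

and so $E\|X\|_\Theta\le1/4$.

As $X$ may fall outside $\Theta$, we introduce the cutoff $\chi(x)=(1-2\|x\|_\Theta)_+$. It satisfies $E\chi(X)\ge1/2$. Define

$$D=\frac{E[\chi(X)b'(X)]}{E\chi(X)},\qquad\beta^2=E\|D\xi\|^2,\qquad h(w)=E\big[\chi(X)\langle b(X+w\xi),D\xi\rangle\big].$$

The polynomial $h$ is odd because $\xi$ is symmetric, and $h'(0)\ge\beta^2/2$.

With $Y=X+w_j\xi$ and $\xi_{j0}=\xi$, exchangeability gives

$$(n_j+1)h(w_j)=E\langle b(Y),W\rangle,\qquad W=\sum_{i=0}^{n_j}\chi(Y-w_j\xi_{ji})\,D\xi_{ji}.$$

If $W\ne0$ then $\|Y\|_\Theta\le1/2+w_j\le1$, so that $\|b(Y)\|\le B$. Each coefficient in $W$ differs from $\chi(Y)$ by at most $2w_j$. Hence

$$(E\|W\|^2)^{1/2}\le\beta\sqrt{n_j+1}+2w_j(n_j+1)\beta\le3\beta\sqrt{n_j+1}.$$

The last step uses $(n_j+1)w_j^2\le1/2$, which follows from (5.2) and $w_j\le1/2$. We conclude that $|h(w_j)|\le3B\beta j^2/\sqrt\kappa$.

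Lemma 1, applied to $P(x)=h(x/2)$, now gives $\beta\le768kB/\sqrt\kappa$. Thus $\beta^2\le C\lambda^2B^2$. The operator $A=I+D$ is an average of $f'$ over points of $\Theta$, so $\sigma^2\|A\|_{HS}^2\le V$. As in (4.3), the estimate $Ay$ has Bayes risk at most $CB^2+V$ when the mean is $\xi/\lambda$. Symmetric priors suffice in (2.3), and (5.1) follows. □

## 6. N-widths and Polynomial Risk

Let $d_n$, $n\ge0$, be the Kolmogorov width of $\Theta$. This is the infimum, over affine subspaces of dimension at most $n$, of the greatest distance from a point of $\Theta$ to the subspace.

**Theorem 6.** *For every compact convex $\Theta\subset l_2$,*

$$c\inf_n\Big(\frac{d_n^2}{k^2}+n\sigma^2\Big)\le R_k^*(\Theta)\le\inf_n\,(d_n^2+n\sigma^2).$$

*If $\Theta$ is centrally symmetric, $k^2$ may be replaced by $k$.*

**Proof.** The upper bound is the risk of projection on an affine subspace. As $\Theta$ is bounded, the directions of that subspace may be approximated by finitely supported vectors.

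For the lower bound, take an affine estimate $Ay+a$ with greatest bias $B$. Let $F$ be the span of the eigenvectors of $(I-A)^*(I-A)$ with eigenvalues below $1/4$, and let $n=\dim F$. Every unit vector $e\in F$ has $\|Ae\|\ge1/2$, so the variance is at least $n\sigma^2/4$. For $\theta,\theta'\in\Theta$,

$$\operatorname{dist}(\theta-\theta',F)\le2\|(I-A)(\theta-\theta')\|\le4B,$$

so $d_n\le4B$. Thus $R_1^*\ge\frac1{16}\inf_n(d_n^2+n\sigma^2)$. Apply this to $\Theta/k$ or $\Theta/\sqrt k$, and use Theorems 3 and 5. □

**Corollary.** *Let $\Theta$ be compact and convex, with $d_n\asymp n^{-\alpha}$ for some $\alpha>0$. If $k=\sigma^{-o(1)}$ as $\sigma\to0$, then $R_k^*=\sigma^{4\alpha/(2\alpha+1)+o(1)}$.*

For an example without symmetry, consider nondecreasing functions from $[0,1]$ to $[0,1]$, observed in white noise. A unit step at a uniform random location has the covariance of the Brownian bridge, with eigenvalues $(\pi j)^{-2}$. Hence $d_n^2\ge\sum_{j>n}(\pi j)^{-2}$, and Theorem 6 gives $R_k^*\ge c\sigma/k$ for $k\le1/\sigma$. The minimax risk is $O(\sigma^{4/3})$ (Donoho and Johnstone, 1998). To match it, a polynomial needs degree at least $c\sigma^{-1/3}$.

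## 7. Sets Attaining the Bounds

**Theorem 7.** *Fix $k$, let $d\to\infty$, and take $\sigma^2=d^{-3/4}$. For the simplex $\{\theta\in\mathbf R^d:\theta_i\ge0,\ \sum\theta_i\le1\}$,*

$$\liminf R_1^*/R_k^*\ge(2k-1)^2 .$$

*For the unit $l_p$-ball of $\mathbf R^d$, $1\le p\le2$,*

$$\liminf R_1^*/R_k^*\ge(k/2)^{2-p}.$$

So the powers of $k$ in Theorems 3 and 5 are all best possible.

**Proof.** Each set lies in the Euclidean unit ball and contains the basis vectors $e_1,\dots,e_d$. The covariance of the uniform prior on these vectors has $d-1$ eigenvalues equal to $1/d$. Since $d\sigma^2\to\infty$, (2.3) gives $R_1^*\ge1-o(1)$.

Let $g$ be a polynomial of degree at most $k$ with $g(0)=0$ and $g'(0)=1$. Put $F(w)=w-g(w)$ and $\hat\theta_i=F(y_i)$. Because $F'(0)=0$, Taylor's formula gives

$$\sum_iE(F(y_i)-F(\theta_i))^2\le C_g(\sigma^2\|\theta\|^2+d\sigma^4),$$

which tends to zero uniformly. Hence

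$$R_k^*\le\sup_\Theta\sum g(\theta_i)^2+o(1). \tag{7.1}$$

For the simplex, define $g(\sin^2\phi)=\sin\phi\,\sin((2k-1)\phi)/(2k-1)$. This has degree $k$, and $g(w)^2\le w/(2k-1)^2$ on $[0,1]$.

For the $l_p$-ball, take $g(w)=wS_m(w)$ with $m=\lceil k/2\rceil$. By (3.2), $g(w)^2\le\min(w^2,m^{-2})\le|w|^pm^{p-2}$ on $[-1,1]$. □

## 8. Choosing among Several Polynomials

One might hope to avoid these bounds by preparing a polynomial for each possible order of magnitude of the signal. On a convex set a short list does not help much, even if an oracle makes the choice.

**Theorem 8.** *Let $\Theta\subset l_2$ be compact and convex, and let $\hat\theta^{(1)},\dots,\hat\theta^{(m)}$ be estimates of degree $k$. Then*

$$\sup_{\theta\in\Theta}\min_jE\|\hat\theta^{(j)}-\theta\|^2\ge c\,k^{-6}m^{-4}R_1^*(\Theta).$$

**Proof.** Let $\rho_j(\theta)$ be the risk of $\hat\theta^{(j)}$; it is a polynomial of degree at most $2k$. Fix $\theta'\in\Theta$. Take any $R$ which exceeds the left side and differs from all the $\rho_j(\theta')$. The product $P=\prod(\rho_j-R)$ has degree at most $n=2km$ and does not vanish at $\theta'$.

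Let $\theta_0$ maximize $|P|$ on $\Theta$. For $\theta\in\Theta$, Markov's inequality bounds the derivative of $t\mapsto P(\theta_0+t(\theta-\theta_0))$ on $[0,1]$ by $2n^2|P(\theta_0)|$. So $P$ has no zero on the convex set $\theta_0+(\Theta-\theta_0)/(4n^2)$.

Some $\rho_j$ is below $R$ at $\theta_0$, and it must then stay below $R$ on that whole set. As $R_k^*$ is translation invariant, $R\ge R_k^*(\Theta/(16k^2m^2))$. Apply Theorem 3 and (2.4). □

We do not claim that these exponents are sharp.

## 9. Hardest Rectangular Subproblems of Additive Bodies

Call a compact set $\Theta\subset\mathbf R^d$ an *additive body* if

$$\Theta=\{\theta:\Psi(\theta)\le1\},\qquad\Psi(\theta)=\sum\psi_i(\theta_i),$$

where each $\psi_i:\mathbf R\to[0,\infty]$ is even and convex and vanishes at 0. Hyperrectangles, ellipsoids aligned with the axes, and $l_p$-bodies with $p\ge1$ and arbitrary positive weights are examples. Let $a_i=\max_\Theta|\theta_i|$, which we may assume positive. Define the *clipped body*

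$$\Theta_k=\{\theta\in\Theta:\ |\theta_i|\le a_i/k+\sigma\ \text{ for all } i\},$$

and put

$$H_k=\sup\sum_i\min(E_\pi\theta_i^2,\sigma^2),$$

the supremum being over priors $\pi$ on $\Theta_k$. In the language of DLM, $H_k$ is the difficulty, for truncation estimates, of the hardest rectangular subproblem of the quadratic hull of $\Theta_k$.

**Theorem 9.** *For every additive body in $\mathbf R^d$, every $k\ge1$ and every $\sigma>0$,*

$$c(\log2d)^{-3}H_k\le R_k^*(\Theta)\le C(\log2d)^3H_k .$$

At $k=1$ nothing is clipped, and we have the quadratic hull which governs linear estimates. As $k\to\infty$, $H_k$ decreases to $\sup_\Theta\sum\min(\theta_i^2,\sigma^2)$, the difficulty of the hardest rectangle in $\Theta$ itself. The linear and nonlinear theories of DLM are thus the two ends of one scale.

**Proof of the upper bound.** Under any prior on $\Theta_k$, some estimate $(c_iy_i)$ with $c_i\in[0,1]$ has Bayes risk at most $H_k$. By the minimax theorem, one such estimate has risk at most $H_k$ throughout $\Theta_k$. Put $J=\{i:c_i\ge1/2\}$. Then

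$$\sigma^2\,\mathrm{Card}(J)+\sup_{\Theta_k}\sum_{i\notin J}\theta_i^2\le4H_k .$$

Estimate $\theta_i$ by $y_i$ for $i\in J$. For $i\notin J$ use Lemma 2 with $M=a_i$ and $r=\lceil\log_22d\rceil$. If $\theta\in\Theta$, the vector with coordinates $\min(|\theta_i|,a_i/k+\sigma)$ lies in $\Theta_k$. So the total risk is at most $C(r^3H_k+\sigma^2)$.

If some $a_i\ge\sigma$, then $H_k\ge\sigma^2$ and we are done. Otherwise $\Theta_k=\Theta$, and the estimate $(c_iy_i)$ already suffices. □

The lower bound, which applies to polynomials in all the coordinates jointly, is proved in the appendix.

## 10. Difficulty of $l_p$-bodies, $p<2$

For polynomial weights the logarithms disappear. Let

$$\Theta=\Big\{\theta:\sum_{i\ge1}i^{pq}|\theta_i|^p\le1\Big\},\qquad1\le p<2,\quad q>0 .$$

In this section constants may depend on $p$ and $q$.

**Theorem 10.** *Uniformly in $k\ge1$ and $0<\sigma\le1$,*

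$$R_k^*(\Theta)\ \asymp\ k^{-\frac{2-p}{2q+1}}\,\sigma^{\frac{4q}{2q+1}}\ +\ \sigma^{2-\frac p{pq+1}} .$$

*The second term is the order of $R_N^*(\Theta)$. Hence estimates of degree $k(\sigma)$ can attain the minimax rate as $\sigma\to0$ if and only if $\liminf k(\sigma)\,\sigma^{1/(pq+1)}>0$.*

**Proof.** Put $\lambda^2=k^{2-p}$, $N_1=(\lambda\sigma)^{-2/(2q+1)}$ and $N_2=\sigma^{-p/(pq+1)}\ge1$. We must show that $R_k^*\asymp\sigma^2\max(N_1,N_2)$.

The cube $|\theta_i|\le\sigma$ in the first $\lfloor N_2\rfloor$ coordinates lies in $\Theta$. By (2.5), $R_k^*\ge R_N^*\ge cN_2\sigma^2$.

If $N_1\ge1$, let $n=\lfloor N_1\rfloor$. The uniform prior on the points $\pm n^{-q}e_i/\lambda$, $i\le n$, is carried by $\Theta/\lambda$. Its covariance has $n$ eigenvalues equal to $n^{-2q-1}/\lambda^2\ge\sigma^2$. So $R_1^*(\Theta/\lambda)\ge n\sigma^2/2$. As $\Theta$ has type $p$ with constant 1, (5.1) gives $R_k^*\ge cN_1\sigma^2$.

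For the upper bound let $N=\lceil\max(N_1,N_2)\rceil$. Use $y_i$ for $i\le N$. For $i>N$ use Lemma 2 with $M=i^{-q}$ and $r_i=\lceil\log_2(i/N)\rceil$. Only finitely many of these polynomials are nonzero, and $\sum_{i>N}4^{-r_i}\le N$. Put $t_i^2=r_i^3(N^{-2q}/k^2+\sigma^2)$. For $\theta\in\Theta$,

$$\sum_{i>N}\min(\theta_i^2,t_i^2)\le\sum_{i>N}|\theta_i|^pt_i^{2-p}\le\sup_{i>N}i^{-pq}t_i^{2-p}.$$

Since $(N/i)^{pq}r_i^3$ is bounded, the right side is at most

$$C(N^{-2q}\lambda^{-2}+N^{-pq}\sigma^{2-p})\le CN\sigma^2 .$$

The total risk is therefore at most $CN\sigma^2$. Taking $k$ large shows also that $R_N^*\asymp N_2\sigma^2$. The last assertion follows from

$$N_1/N_2=\big(k\sigma^{1/(pq+1)}\big)^{-(2-p)/(2q+1)}.\qquad\square$$

**Remark.** An estimate computed by linear operations and $L$ successive layers of pairwise multiplications has degree at most $2^L$. To attain the minimax rate here, it needs $L\ge(pq+1)^{-1}\log_2(1/\sigma)-O(1)$, however wide the layers are.

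## 11. Other Losses and Other Models

Without convexity or quadratic loss the square-root saving can be lost, but a bound independent of $\Theta$ remains. Let $\Theta\subset\mathbf R^d$, let $|\cdot|_*$ be any seminorm, and let $s\ge1$. Write $L_k^*$ for the minimax value of $(E|\hat\theta-\theta|_*^s)^{1/s}$ among estimates of degree $k$ in the model (2.1).

**Theorem 11.** *If $t\Theta\subset\Theta$ for all $t\in[-1,1]$, then $L_1^*\le kL_k^*$. If this holds for all $t\in[0,1]$, then $L_1^*\le2k^2L_k^*$.*

**Proof.** Fix $\theta\in\Theta$, and let $\varepsilon'$ be an independent copy of the noise. Put

$$Q(t)=E\big[\hat\theta(ty+\sqrt{1-t^2}\,\varepsilon')\mid y\big]-t\theta .$$

The odd moments of $\varepsilon'$ vanish, so $Q$ is a polynomial in $t$ of degree at most $k$. Moreover $Q'(0)=f'(0)y-\theta$, the error of a linear estimate which does not depend on $\theta$.

The argument of $\hat\theta$ is distributed as an observation with mean $t\theta$. By Jensen's inequality, $(E|Q(t)|_*^s)^{1/s}$ is at most the worst-case risk of $\hat\theta$ whenever $t\theta\in\Theta$. By the Hahn–Banach theorem, the first two inequalities in (3.1) hold for polynomials with values in any seminormed space. Apply the first on $[-1,1]$, or the second on $[0,1]$. □

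This covers bounded sets of sparse vectors and of low-rank matrices which are closed under shrinking. The use of Bernstein's inequality in the noise parameter is known from estimates of the Rademacher projection; see Eskenazis and Ivanisvili (2020).

For odd $k$ the constant $k$ is exact under squared error. Take $\Theta=\bigcup_i[-e_i,e_i]$, and repeat the proof of Theorem 7 with $g(\sin\phi)=\sin(k\phi)/k$ in (7.1).

Finally, Theorem 3 is not tied to Gaussian noise. Let $y\in\mathbf R^d$ have mean $\theta$. Suppose that its coordinates are independent Poisson variables, or independent Bernoulli variables, or the relative frequencies in a multinomial sample. In the last case the affine estimates include the kernel and series estimates of a discrete density.

**Theorem 12.** *In each of these three models, let $\Theta$ be a compact convex set of parameters. Consider estimating $K\theta$ under squared error, where $K$ is any linear map into a Euclidean space. Then $R_1^*\le Ck^2R_k^*$, with $C$ absolute.*

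**Proof.** The mean $f$ of an estimate of degree $k$ is again a polynomial of degree at most $k$. Let $\Gamma(\theta)$ be the covariance of $y$. It equals $\mathrm{diag}(\theta_i)$, or $\mathrm{diag}(\theta_i-\theta_i^2)$, or a positive multiple of $\mathrm{diag}(\theta_i)-\theta\theta^T$. In each case it is concave in $\theta$ for the semidefinite order.

Differentiation in the natural parameter shows that the covariance of the estimate with $y$, at parameter $x$, is $f'(x)\Gamma(x)$. This extends to the boundary by continuity. So $f'(x)(y-x)$ is the projection of the centered estimate on linear statistics, and

$$\operatorname{tr}f'(x)\Gamma(x)f'(x)^T\le V .$$

Given a prior, apply Lemma 4 to $b(\theta)=f(\theta)-K\theta$, and put $A=Ef'(X)$. Since $X\in\frac12\bar\theta+\frac12\Theta$, concavity gives $2\Gamma(X)\ge\Gamma(\bar\theta)\ge E\Gamma(\theta)$. The estimate $K\bar\theta+A(y-\bar\theta)$ therefore has Bayes risk

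$$E\|(A-K)\xi\|^2+\operatorname{tr}A\,(E\Gamma(\theta))A^T\le Ck^2B^2+2V .$$

The minimax theorem completes the proof. □

## 12. Appendix

**Proof of Lemma 2.** By scaling we may take $\sigma=1$, and we write $y=\theta+z$. If $k<2r$, the estimate $0$ has risk $\theta^2\le4r^2M^2/k^2$, as required. Otherwise put

$$m=\lfloor k/2r\rfloor\ge k/4r,\qquad t=\max(2M/m,\sqrt{128r}),\qquad L=mt,$$

and define

$$\delta(y)=y\,(1-S_m(y/L))^r .$$

Its degree is at most $1+2r(m-1)\le k$.

*The range $|y|\le L$.* By (3.2),

$$|\delta(y)|\le|y|\min\{1,(y^2/3t^2)^r\},\qquad|y-\delta(y)|\le|y|\min(1,rt^2/y^2)\le\sqrt r\,t .$$

The second bound gives $(\delta-\theta)^2\le2z^2+2rt^2$. The first gives $(\delta-\theta)^2\le9\theta^2$ when $|z|\le|\theta|$. When $|z|>|\theta|$ we have $|y|\le2|z|$, and it gives

$$(\delta-\theta)^2\le2\theta^2+8z^2(z^2/96r)^{2r}.$$

Since $Ez^{4r+2}\le(5r)^{2r}$, this range contributes at most $C\min(\theta^2,rt^2)+C4^{-r}$ to the risk.

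*The range $|y|>L$.* As $L\ge2M$, we have $|z|\ge|y|/2>L/2\ge|\theta|$. The polynomial $(1-S_m)^r$ is bounded by 1 on $[-1,1]$ and has degree at most $2mr$. By the last inequality in (3.1),

$$(\delta-\theta)^2\le9z^2e^{8mr|z|/L}\le9z^2e^{16mrz^2/L^2}\le9z^2e^{z^2/8}.$$

So this range contributes at most $9e^{-L^2/32}E(z^2e^{z^2/4})\le Ce^{-4r}$.

Finally, $rt^2\le128r^3(M^2/k^2+1)$. □

**Proof of the lower bound in Theorem 9.** Fix an estimate of degree $k$ and a prior on $\Theta_k$. Put $s_i=E\min(\theta_i^2,a_i^2/k^2)$. On $\Theta_k$,

$$\theta_i^2\le2\min(\theta_i^2,\sigma^2)+2\min(\theta_i^2,a_i^2/k^2).$$

With each of its points, $\Theta$ contains the centered hyperrectangle having that point as a corner. So (2.5) gives

$$\sum\min(E\theta_i^2,\sigma^2)\le CR_N^*+2\sum\min(s_i,\sigma^2). \tag{12.1}$$

Let $r=\lceil\log_22d\rceil$. It remains to bound the last sum by $C(r^3B^2+V)$.

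Take mutually independent variables $Z_i,U_i,\zeta_i$, $1\le i\le d$. Here $Z_i$ has the distribution of $\min(|\theta_i|,a_i/k)$, $U_i$ is the cosine of a uniform angle, and $\zeta_i$ is 0 or 1 with equal probability. Put $X_i=\zeta_iU_iZ_i/4$, and let $X^{(i)}$ be $X$ with its $i$-th coordinate set to zero.

By convexity $E\Psi(X)\le1/4$. So the event $G_i=\{\Psi(X^{(i)})\le1/2\}$ has probability at least $1/2$. On $G_i$ we have $X^{(i)}+we_i\in\Theta$ for $|w|\le a_i/2$, and in particular $X\in\Theta$. Define

$$h_i(w)=E[1_{G_i}\,b_i(X^{(i)}+we_i)],\qquad c_i=E[\partial_if_i(X^{(i)})\mid G_i].$$

Then $h_i'(0)=P(G_i)(c_i-1)$, and $|h_i|\le B$ on $[-a_i/2,a_i/2]$. By Jensen's inequality,

$$\sum_iEh_i(X_i)^2\le E[1_{X\in\Theta}\|b(X)\|^2]\le B^2. \tag{12.2}$$

The event $\zeta_i=0$ is independent of $X^{(i)}$, and on it $X=X^{(i)}$. So by (2.2),

$$\sigma^2\sum_ic_i^2\le4\sigma^2E\Big[1_{X\in\Theta}\sum_i(\partial_if_i(X))^2\Big]\le4V. \tag{12.3}$$

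We next show that near the origin $h_i$ behaves like a polynomial of degree $r$. Let $0\le\tau\le a_i/4k$. By the last inequality in (3.1), $|h_i(\tau u)|\le eB$ for complex $|u|\le2$. By Cauchy's estimates, the Taylor polynomial $Q$ of degree $r$ of $u\mapsto h_i(\tau u)$ differs from this function by at most $eB2^{-r}$ on $[-1,1]$.

Expand $Q$ in the Chebyshev polynomials $T_j$. These are orthogonal for the law of $U_i$, with $ET_j(U_i)^2=1/2$ for $j\ge1$ and $|T_j'(0)|\le j$. Hence $Q'(0)^2\le2r^3EQ(U_i)^2$, and so

$$\tau^2h_i'(0)^2\le4r^3\big(Eh_i(\tau U_i)^2+e^2B^24^{-r}\big).$$

Set $\tau=Z_i/4$, take expectations, and sum over $i$. We have $Eh_i(U_iZ_i/4)^2\le2Eh_i(X_i)^2$ and $d4^{-r}\le1$. So (12.2) yields

$$\sum_is_i(1-c_i)^2\le Cr^3B^2. \tag{12.4}$$

Since $\min(s_i,\sigma^2)\le2s_i(1-c_i)^2+2\sigma^2c_i^2$, the bounds (12.3) and (12.4) control the last sum in (12.1) as required. Together with $R_N^*\le R_k^*$, this gives $H_k\le Cr^3R_k^*$. □
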